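\documentclass{llncs}
\usepackage{amsmath,amssymb}

\spnewtheorem*{MP}{Main Problem}{\bfseries}{\itshape}
\spnewtheorem{con}{Construction}{\bfseries}{\itshape}

\newcommand{\aut}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Sq}{\mathcal{S}}
\newcommand{\Qu}{\mathcal{Q}}
\newcommand{\BC}{\mathcal{BC}}
\newcommand{\BH}{\mathcal{BH}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Weighing Obese Timed Languages\\ to the Second Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Asarin, Degorre, Dima and Jacobo Incl\'an showed that an obese timed automaton, observed with precision $\eps$, produces $(1+o(1))\alpha/\eps$ bits per time unit, and they computed $\alpha$. We determine the next term. For every obese timed automaton, deterministic or not, the $\eps$-capacitive and the $\eps/2$-entropic bandwidth both equal
$\alpha/\eps+\beta\log(1/\eps)+O(\log\log(1/\eps))$,
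where $\beta\geq0$ is a rational number computable from the automaton. In general, the order of the remainder cannot be improved. The coefficient $\beta$ is the best achievable number of dates per time unit that can be varied at no loss to the main term and that an observer can locate among the high-frequency events.
\end{abstract}

\section{Introduction}

Counting the words of a regular language gives an exponential rate \cite{CM} and, behind it, a polynomial factor. Measured in bits, these are a linear term and a logarithmic correction. For a continuous set, Kolmogorov and Tikhomirov \cite{KT} count the elements that can be told apart with precision $\eps$, and one may again ask for a main term and a correction. This article finds the correction for those timed automata \cite{AD} that produce information fastest.

The \emph{bandwidth} of a timed language, introduced in \cite{coding}, is its information content per time unit at precision $\eps$. Asarin, Degorre, Dima and Jacobo Incl\'an \cite{classes} proved that every timed automaton is \textbf{meager}, \textbf{normal} or \textbf{obese}, with bandwidth $O(1)$, $\Theta(\log(1/\eps))$ or $\Theta(1/\eps)$ respectively. They computed the bandwidth of deterministic meager automata in \cite{meager}. In \cite{obese} they showed that an obese automaton has bandwidth $(1+o(1))\alpha/\eps$, where $\alpha$ is the best reward-to-time ratio in a weighted timed graph. To our knowledge, this is the best estimate available for obese automata. It leaves an error of $o(1/\eps)$.

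We prove that the bandwidth of every obese automaton is
\begin{equation}\label{eq:intro}
\frac{\alpha}{\eps}+\beta\log\frac1\eps+O\Big(\log\log\frac1\eps\Big),
\end{equation}
with $\beta$ rational and computable (Theorem~\ref{thm:main}). The automaton $\aut_2$ of Table~\ref{tab:ex} shows that the order of the remainder is optimal.

\begin{table}[t]
\caption{Four obese automata with $\alpha=1$. Clocks start at $0$ and all locations are final. The bandwidths, given up to $O(1)$, are established in Appendix~\ref{app:ex}.}\label{tab:ex}
\small\centering
\begin{tabular}{|c|p{7.4cm}|l|}
\hline
$\aut_1$ & A loop $a$ on the initial location, an edge $b$ to a second location and a loop $b$ there, all guarded by $x\leq1$; an edge $c$ back, with guard $x=1$, resetting $x$. & $\frac1\eps+\log\frac1\eps$\\
\hline
$\aut_1'$ & The same, with $b$ renamed to $a$. & $\frac1\eps$\\
\hline
$\aut_2$ & One location, an unguarded loop $a$, and a loop $b$ with guard $x\geq1$, resetting $x$. & $\frac1\eps+\log\frac1\eps-\log\log\frac1\eps$\\
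\hline
$\aut_3$ & As $\aut_2$, but a second clock forces a letter $c$ at each positive integer date and forbids $a,b$ at integer dates; a unit interval with no $b$ may contain no $a$. & $\frac1\eps$\\
\hline
\end{tabular}
\end{table}

A freely chosen date carries $\log(1/\eps)$ bits, so one might expect $\beta$ to count the free dates in the runs that achieve $\alpha$. This fails for two reasons. First, in an obese language a free date can be lost among the surrounding events. The automata $\aut_1$ and $\aut_1'$ have the same timing constraints and the same information rate in each location, yet the change of location can be seen only in $\aut_1$. Second, freedom can run out, and restoring it can cost a part of the main term. In $\aut_2$ and $\aut_3$ the letter $b$ drifts towards the end of the unit interval, and it comes back only if an interval is skipped. A skip costs about $\log(1/\eps)$ bits in $\aut_2$, but $1/\eps$ bits in $\aut_3$. An upper bound must therefore cover runs that depart from the optimal behavior for any length of time and with any frequency.

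We cut runs into pieces of unit duration and view the sampling instants within a time unit as tokens that travel through a finite graph. A regular language inclusion tells which dates can be seen, and $\beta$ is the best density of visible dates that a lossless circulation of tokens can sustain. For the upper bound, we split a run into time scales and show that each scale contributes in proportion to the density of one such circulation.

Several tools are borrowed. Squeezed languages and their connecting letter, the cuts at integer dates, and the bookkeeping of clocks that remain to be reset come from \cite{obese}. Our token graph is a variant of the corner-point graph of \cite{alive}, and its reachability matrices are variants of Puri's orbit graphs \cite{Puri}. Rounding runs to a grid is classical \cite{digital}. Simon's theorem \cite{Simon} was applied to bandwidth in \cite{classes}, and tokens routed along a word appear, for other purposes, in \cite{CFO,GMT}. For normal automata, \cite{obese} suggests reading the coefficient of $\log(1/\eps)$ as a number of degrees of freedom per time unit. We recall a later announcement by the same authors that computes this coefficient as a reward-to-cost ratio, but we could not consult it and do not use it. Our proofs also apply when $\alpha=0$; we claim novelty only for obese automata.

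Sections~\ref{sec:back} and~\ref{sec:band} give the background and state the problem. Section~\ref{sec:main} constructs $\beta$ and states the theorem, and Section~\ref{sec:con} lists what remains open. Full proofs are in the appendices.

\section{Background on timed automata and finite words}\label{sec:back}

Logarithms are in base $2$. We fix a finite alphabet $\Sigma$ and write $\Gamma$ for its powerset. A \emph{timed word} is a sequence $(a_1,t_1)\dots(a_n,t_n)$ with $a_i\in\Sigma$ and $0\leq t_1\leq\dots\leq t_n$; its duration is $t_n$. For a timed language $L$, the set of its words of duration at most $T$ is $L_T$.

We use the model of \cite{obese}. A clock constraint is a conjunction of comparisons $x\sim k$ and $x\sim y+k$ with $k\in\mathbb N$ and ${\sim}\in\{<,\leq,\geq,>\}$. Those of the second form are called diagonal.

\begin{definition}
A \emph{timed automaton} (TA) $\aut=(Q,X,\Sigma,\Delta,S,I,F)$ has finite sets of locations $Q$, clocks $X$ and edges $\Delta$. Each location $q$ has starting, initial and final constraints $S(q),I(q),F(q)$. Each edge has a source, a target, a letter, a guard and a set of clocks to reset.
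\end{definition}

A run alternates delays and edges. The guard must hold when an edge is taken, and $S(q)$ must hold when the run starts in or enters $q$. The run is accepting if its first state satisfies $I$ and its last state satisfies $F$. The letters and dates of accepting runs form $L(\aut)$. Throughout, the constants in $O(\cdot)$ depend only on $\aut$.

\subsubsection{Phases and regions.}
The \emph{phase} of a date is its fractional part. At date $t$, the phase of a clock $x$ is that of $t-x$; it changes only when $x$ is reset. Let $M$ be the largest constant of $\aut$. The \emph{region} of a run at date $t$ records the location, the numbers $\min(\lfloor x\rfloor,M+1)$, the truth values of the diagonal comparisons of $\aut$, and the order, with ties, among $0$, the phase of $t$ and the clock phases. There are finitely many regions, and they have the usual properties \cite{AD}.
\begin{description}
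\item[(R1)] The region determines which constraints of $\aut$ hold, and the region after any edge. For a delay that does not go past the next integer date, the new region is determined by the old one and by the position of the new date relative to the clock phases and to that integer.
\item[(R2)] Take an increasing bijection of $\mathbb R$ that fixes $0$ and commutes with $t\mapsto t+1$. Applying it to all dates of an accepting run, including the dates $-x$ given by the initial clock values, yields an accepting run with the same regions.
\end{description}

A \emph{burst} is the sequence of edges taken at one date, and its \emph{label} is the set of their letters. A region is \emph{quiet} if the current phase differs from $0$ and from all clock phases. For $Z\subseteq X$, the graph $\Qu_Z$ has the quiet regions as vertices. It has an arc labelled $B$ from $R$ to $R'$ if a nonempty burst with label $B$ that resets only clocks of $Z$, followed by a short delay, leads from $R$ to $R'$.

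\subsubsection{Squeezed languages.}
Let $\D$ be a strongly connected finite graph, possibly without arcs, labelled in $\Gamma$. Following \cite{obese}, its \emph{squeezed language} $\Sq\subseteq\Gamma^*$ consists of the words $B_1\dots B_n$ such that some path of $\D$ splits into $n$ consecutive, possibly empty, pieces whose labels have unions $B_1,\dots,B_n$. This language is effectively regular, so its \emph{rate} $h=\lim_n\frac1n\log\#(\Sq\cap\Gamma^n)$ is the logarithm of a computable algebraic number \cite{CM}. Let $U$ be the union of all labels of $\D$. It is the largest letter occurring in $\Sq$, so it depends only on $\Sq$.

\begin{lemma}\label{lem:squeeze}
\begin{enumerate}
\item $\Sq$ is closed under taking factors and under replacing two adjacent letters by their union.
\item Any vertex of $\D$ is joined to any vertex by a path whose labels have union $U$. Hence $uUv\in\Sq$ for all $u,v\in\Sq$.
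\item $2^{hn}\leq\#(\Sq\cap\Gamma^n)\leq2^{h(n+1)}$.
\item For each nonempty $u\in\Sq$ there are $C,c>0$ such that, for all $n$, at most $C2^{(h-c)n}$ words of $\Sq\cap\Gamma^n$ avoid the factor $u$.
\item A squeezed language properly contained in $\Sq$ has rate less than $h$.
\end{enumerate}
\end{lemma}

\subsubsection{Factorization trees.}
Let $\mu$ be a morphism from words to a finite monoid. A \emph{factorization tree} of a nonempty word is an ordered tree whose leaves spell the word, with the following property: if a node has more than two children, then the factors spelled by these children all have the same idempotent image under $\mu$.

\begin{theorem}[Simon \cite{Simon}]\label{thm:simon}
Every nonempty word has a factorization tree whose height is bounded in terms of the size of the monoid alone.
\end{theorem}

\section{Bandwidth and the main problem}\label{sec:band}

The pseudo-distance of \cite{distance} between two timed words is the least $\eta\in[0,\infty]$ such that every event of either word is within $\eta$ of an event of the other word with the same letter. A set is \emph{$\eps$-separated} if its distinct elements are at distance more than $\eps$. An \emph{$\eps$-net} for $L$ is a set of timed words containing, for each word of $L$, one within distance $\eps$.

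\begin{definition}[\cite{KT,coding}]
Let $\mathcal C_\eps(L)$ be the logarithm of the largest size of an $\eps$-separated subset of $L$, and $\mathcal H_\eps(L)$ that of the smallest size of an $\eps$-net for $L$. The \emph{capacitive} and \emph{entropic bandwidths} of $\aut$ are
\[
\BC_\eps(\aut)=\limsup_{T\to\infty}\frac{\mathcal C_\eps(L(\aut)_T)}T,\qquad
\BH_\eps(\aut)=\limsup_{T\to\infty}\frac{\mathcal H_\eps(L(\aut)_T)}T.
\]
The automaton is \emph{obese} if they are $\Theta(1/\eps)$ as $\eps\to0$.
\end{definition}

One always has $\BC_\eps\leq\BH_{\eps/2}$ \cite{KT}. The main theorem of \cite{obese} computes, for obese $\aut$, a number $\alpha$ such that both are $(1+o(1))\alpha/\eps$.

\begin{MP}
Given an obese TA $\aut$, find the leading term of the differences $\BC_\eps(\aut)-\alpha/\eps$ and $\BH_{\eps/2}(\aut)-\alpha/\eps$, up to $o(\log(1/\eps))$.
\end{MP}

\section{Computing the second term for obese automata}\label{sec:main}

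\subsection{Cutting runs into columns}

The state of a run at an integer date is always taken before the burst at that date.

\begin{con}[columns]\label{con:col}
Take $n\in\mathbb N$ and an accepting run of duration at least $n+1$. Cut $[n,n+1]$ at its two ends, at the phases that the clocks have at date $n$, and at the last reset of each clock that is reset in $[n,n+1)$. Between two consecutive cuts the run follows a path of $\Qu_Z$, where $Z$ is the set of clocks whose last reset in $[n,n+1)$ is at the second cut or later. Cut also at each arc of this path that changes the strongly connected component.

The open intervals between consecutive cuts are the \emph{slots}. The \emph{column} of the run on $[n,n+1]$ records:
\begin{itemize}
\item the regions at dates $n$ and $n+1$, called its source and target;
\item the ordered list of cuts and, for each clock, the cuts carrying its phase at date $n$ and its phase at date $n+1$;
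\item for each cut but the last, the label and resets of its (possibly empty) burst, and the regions before and after it;
\item for each slot $p$, the set $Z$, the component $\D_p$ of $\Qu_Z$ in which the run stays, and its entry and exit vertices in $\D_p$.
\end{itemize}
\end{con}

A column has at most $r=O(1)$ slots, so there are finitely many columns. Whether a given record occurs is a reachability question on regions, so the columns can be listed. We write $\Sq_p,U_p,h_p$ for the squeezed language, largest letter and rate of $\D_p$. Everything that a column forgets can be chosen freely:

\begin{lemma}\label{lem:replace}
Take a column and a state in its source at an integer date. Choose strictly increasing dates for the cuts, spanning the next time unit and agreeing with the clock phases of this state. For each slot $p$, choose a path of $\D_p$ from entry to exit, and strictly increasing dates within $p$ for its arcs. Some run has exactly these labels at these dates. It ends in the target, and its clock phases are then at the recorded cuts.
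\end{lemma}

A \emph{path} $\pi$ of columns is a sequence in which each target is the next source; its length is $|\pi|$. An obese automaton accepts words of unbounded duration, so closed paths exist. This is the only consequence of obesity that we use.

\subsection{Flows and discretization}

At an integer date, the clock phases divide $[0,1]$ into at most $d=\#X+1$ intervals, called \emph{gaps}. Each slot lies in one gap of the source of its column and in one gap of the target. We view it as an arc from the former to the latter. This defines the finite \emph{token graph}, whose vertices are pairs of a region and one of its gaps.

Fix a path $\pi$ of length $T$. Slots in different positions of $\pi$ are regarded as different. The \emph{nodes} of $\pi$ are the gaps at its $T+1$ integer dates. A \emph{walk} through $\pi$ takes one slot from each column, consecutive slots sharing a node. The \emph{points} of $\pi$ are the cuts of its columns, where cuts of consecutive columns are identified if they are the same end of a gap at the common date. The ends of the gaps at the first and last dates are the \emph{pinned} points. They include the two ends of every column.

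A \emph{flow} gives each slot $p$ a real \emph{load} $x_p$, so that the incoming and outgoing loads agree at each node of an intermediate date. All columns then have the same total load, the \emph{value} of the flow. Equivalently, a flow gives each point a \emph{position}, the sum of the loads to its left in any column containing it. The \emph{boundary} of a flow is the list of positions of the pinned points. An \emph{$N$-flow} has value $N$ and nonnegative integer loads. It is the sum of $N$ walks, called \emph{tokens}: token $k$ uses the slots whose ends have positions $i<k\leq j$.

To \emph{fill} a slot $p$ with load $x$, write down the labels of a path of $\D_p$ from entry to exit, and insert $x$ separators, called \emph{ticks}, anywhere among them. A \emph{realization} consists of a path, an $N$-flow on it, and a filling of each slot with its load. Write the labels of its cuts and its fillings in chronological order. The union of the labels between two consecutive ticks is a \emph{cell}, and the word formed by the $NT-1$ cells is the \emph{trace}. The cells between the first and last ticks of a slot $p$ form its \emph{inner word}, which belongs to $\Sq_p$.

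Let $W_N(T)$ be the number of traces of realizations of length $T$, and let $w_N=\limsup_T\frac1T\log W_N(T)$.

\begin{proposition}\label{prop:disc}
If $\eps<1/N$ then $\BC_\eps(\aut)\geq w_N$. If $\eps\geq1/N$ then $\BH_{\eps/2}(\aut)\leq w_N$.
\end{proposition}

\subsection{The main term and tight slots}

Let $\alpha$ be the largest mean of the rates $h_p$ over a cycle of the token graph. For a vertex $s$, let $\varphi(s)$ be the maximum of $\sum(h_p-\alpha)$ over the finite, possibly empty, paths of this graph starting at $s$. The \emph{cost} of a slot $p$ from $s$ to $t$ is
\[
c_p=\alpha-h_p+\varphi(s)-\varphi(t)\geq0 .
\]
The slot is \emph{tight} if $c_p=0$. All these numbers are rational combinations of logarithms of algebraic numbers, so they can be compared exactly, and tightness is decidable. Summing the definition of $c_p$ over a flow of value $N$ on a path of length $T$ gives
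\begin{equation}\label{eq:balance}
\sum_p h_px_p=\alpha NT+\Phi-\sum_pc_px_p .
\end{equation}
Here $\Phi$ is the sum of $\varphi$, weighted by the loads, over the gaps at the first date, minus the same sum at the last date. It depends on the flow only through the boundary, is additive under concatenation, and is $O(N)$ for $N$-flows.

\subsection{The visible and the hidden}

Let $p$ precede $q$ in a column. Fill $p$, $q$ and the slots between them, with arbitrary loads, those of $p$ and $q$ being positive. The cells between the first tick of $p$ and the last tick of $q$ form a \emph{crossing word} of $(p,q)$.

\begin{definition}
The pair $(p,q)$ is \emph{transparent} if all its crossing words belong to $\Sq_p\cap\Sq_q$.
\end{definition}

This is an inclusion of regular languages, hence decidable. For each slot $o$ from $p$ to $q$, every word of $\Sq_o$ is a factor of a crossing word. Transparency therefore implies $\Sq_o\subseteq\Sq_p=\Sq_q$.

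Let $G$ be a set of slots of a path $\pi$; think of them as long, and of the others as short. Join the two ends of every slot outside $G$. The resulting classes of points are the \emph{$G$-clusters}. A cluster is \emph{pinned} if it contains a pinned point. A slot is \emph{inside} a cluster if it is outside $G$ and its ends belong to the cluster. A \emph{junction} is a pair of slots of $G$ in one column with no slot of $G$ between them. It belongs to the cluster of the points between them. An unpinned cluster contains no end of a column, so in each column all its points lie within its junctions.

\begin{definition}
An unpinned $G$-cluster is \emph{hidden} if all its junctions are transparent, and \emph{visible} otherwise. The number of visible $G$-clusters is $\kappa(\pi,G)$.
\end{definition}

For a slot $o$ inside a hidden cluster, let $\hat h_o$ be the common rate of the two slots of the junction enclosing $o$. Thus $\hat h_o\geq h_o$. The next lemma says that the costs inside the cluster pay exactly for raising the rates to $\hat h_o$.

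\begin{lemma}\label{lem:collapse}
Let $G$ consist of tight slots, and let $D$ be a hidden $G$-cluster. Every flow satisfies
\[
\sum_{o\text{ inside }D}(\hat h_o-h_o)x_o=\sum_{o\text{ inside }D}c_ox_o .
\]
\end{lemma}

\begin{lemma}\label{lem:refine}
Let $G\subseteq G'$, where $G'$ is a union of walks through $\pi$ made of tight slots. Every $G'$-cluster contained in a hidden $G$-cluster is hidden.
\end{lemma}

\subsection{Circuits}

A flow on a closed path is \emph{periodic} if each gap has the same load at the first and last dates.

\begin{definition}\label{def:beta}
A \emph{circuit} $(\pi,G)$ is a closed path $\pi$ with a nonempty set $G$ of tight slots that is the support of a nonnegative periodic flow. We put
\[
\beta=\sup\{\kappa(\pi,G)/|\pi| : (\pi,G)\text{ is a circuit}\}.
\]
\end{definition}

Circuits exist, since a cycle of mean $\alpha$ in the token graph has total cost $0$.

\begin{proposition}\label{prop:beta}
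The number $\beta$ is rational and computable. For every $k\geq1$ there is a circuit with $|\pi|=O(k)$ and $\kappa(\pi,G)/|\pi|\geq\beta-O(1/k)$. In every circuit, $G$ is the support of a nonnegative integer periodic flow of value at most $dr|\pi|$.
\end{proposition}

\subsection{Main result and examples}

\begin{theorem}\label{thm:main}
Let $\aut$ be an obese TA, and let $\alpha$ and the rational number $\beta\geq0$ be computed from $\aut$ as above. As $\eps\to0$,
\begin{multline*}
\frac\alpha\eps+\beta\log\frac1\eps-\beta\log\log\frac1\eps-O(1)\ \leq\ \BC_\eps(\aut)\\
\leq\ \BH_{\eps/2}(\aut)\ \leq\ \frac\alpha\eps+\beta\log\frac1\eps+O\Big(\log\log\frac1\eps\Big).
\end{multline*}
For $\aut_2$, which has $\alpha=\beta=1$, both bandwidths meet the lower bound up to $O(1)$.
\end{theorem}

In particular $\alpha=\lim_{\eps\to0}\eps\,\BC_\eps(\aut)$, so our $\alpha$ is the coefficient of \cite{obese}.

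The proof is in Appendix~\ref{app:main}; its ideas are as follows. For the lower bound we spread $N\approx1/\eps$ tokens over a nearly optimal circuit and shift its visible clusters independently. In each of them we plant a word that one of the neighboring slots cannot produce. For the upper bound, a factorization tree divides the time scales between $1$ and $N$ into boundedly many ranges, whose logarithmic widths sum to at most $\log N$. Each range defines circuits. A slot can carry many tokens only if it belongs to the circuits of wide ranges. A dimension count then charges the information in the visible dates to these circuits.

In $\aut_1$, a column with one slot emitting $a$ and one emitting $b$ is a circuit. Its junction is not transparent, so it has one visible cluster. In $\aut_1'$ the same cluster is hidden. In $\aut_2$, each column that postpones $b$ moves tokens from the right gap to the left one, and a circuit has to bring them back by skipping a $b$. The ratio $\beta=1$ is approached by longer and longer circuits, which accounts for the $\log\log$ term. In $\aut_3$ the skip lowers the mean rate, so no circuit can contain it.

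\section{Conclusions}\label{sec:con}

The bandwidth of an obese timed automaton has a two-term expansion with computable coefficients. The first depends on the rates of the high-frequency components. The second also depends on their languages and on the words that can be read when passing from one to another.

Two questions remain. We do not know whether the remainder in the upper bound of Theorem~\ref{thm:main} can be replaced by $O(1)$; in the lower bound it cannot. We have also not determined the complexity of computing $\beta$.

\appendix

\section{Details on squeezed languages}

\begin{proof}[of Lemma~\ref{lem:squeeze}]
Item 1 follows from the definition. For item 2, take a path that uses every arc. Let $a_n=\#(\Sq\cap\Gamma^n)$. Item 1 gives $a_{n+m}\leq a_na_m$, so the limit $h$ exists and equals $\inf_n\frac1n\log a_n$. Item 2 gives $a_{k(n+1)}\geq a_n^k$ for all $k$. Together these prove item 3.

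For item 4, let $\ell=|u|+2$. Draw a word of $\Sq\cap\Gamma^n$ uniformly, and fix $\lfloor n/\ell\rfloor$ disjoint intervals of $\ell$ positions. By items 1 and 2, overwriting one interval with $UuU$ gives a word of $\Sq$. So, conditionally on all letters outside an interval, it contains $UuU$ with probability at least $(\#\Gamma)^{-\ell}$. The word thus avoids $u$ with probability at most $(1-(\#\Gamma)^{-\ell})^{\lfloor n/\ell\rfloor}$, and item 3 concludes.

For item 5, apply item 4 to a word of $\Sq$ missing from the smaller language. \qed
\end{proof}

\section{Proofs on columns, clusters and circuits}

\subsection{From columns back to runs}

\begin{proof}[of Lemma~\ref{lem:replace}]
We follow the chosen dates in order, and check that the regions at the cuts are the recorded ones. At any moment of the unit interval, a clock phase larger than the current phase belongs to a clock not yet reset in this interval. The region tells which clocks these are, and the column tells which cuts carry their phases. So time crosses no clock phase within a slot. By (R1), the chosen path of $\D_p$ can be executed at the chosen dates, and it ends at the recorded exit. For the same reason, the delay to the next cut meets the phases of the same clocks as in the run that produced the column. By (R1) again, it leads to the recorded region, the recorded burst is possible, and a short delay leads to the entry of the next slot.

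A clock reset within a slot belongs to the set $Z$ of that slot, so its recorded last reset comes later. Hence all final clock phases are at the recorded cuts. \qed
\end{proof}

Every path has a \emph{strict placement} $\psi$, that is, the positions of a flow of value $1$ with all loads positive. To build one, proceed column by column and insert the new cuts between the gap ends already placed.

\begin{proof}[of Proposition~\ref{prop:disc}]
The \emph{picture} of a timed word is the sequence of its sets of letters in the intervals $[k/N,(k+1)/N)$. Putting these letters at the midpoints of the intervals gives a word within distance $1/(2N)$. So $L(\aut)_T$ has a $1/(2N)$-net with one element per picture.

Take an accepting run of duration in $[n,n+1)$, and its first $n$ columns. Give position $\lfloor Nt\rfloor$ to a cut at offset $t\in[0,1]$ in its column. Put a tick at each date $k/N$, $1\leq k\leq Nn$, before any burst at that date. This is a realization, and its trace gives the picture on $[1/N,n)$. There are thus at most $2^{O(N)}(1+\sum_{1\leq n\leq T}W_N(n))$ pictures, which proves the second assertion.

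For the first, choose $\eta>0$ with $1/N-2\eta>\eps$. For each $T$, some region $R$ is the source of realizations giving a constant fraction of the $W_N(T)$ traces. Fix an accepting run that is in $R$ at an integer date $n=O(1)$.

Take one of these realizations and a strict placement $\psi$ of its path. Give a cut $a$ of position $k$ the offset $(1-\eta)k/N+\eta\psi(a)$ in its column. To an arc of a filling that comes after exactly $k$ ticks of its column, give the offset $(1-\eta)k/N+\eta t$. Here the numbers $t$ increase strictly along the filling and lie strictly between the values of $\psi$ at the ends of the slot. The offsets increase strictly in each column and agree on identified cuts.

By (R2), some initial run reaches $R$ at date $n$ with the required clock phases. Lemma~\ref{lem:replace} extends it through the $T$ columns. The last region occurs in an accepting run, so by (R1) our run can be completed to an accepting one in time $O(1)$.

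In the resulting word, the letters written after exactly $k$ ticks of the realization are within $\eta$ of the date $n+k/N$. All other letters are outside $[n,n+T)$. Distinct traces therefore give words at distance at least $1/N-2\eta>\eps$, all of duration $T+O(1)$. \qed
\end{proof}

\subsection{Hidden clusters}

\begin{proof}[of Lemma~\ref{lem:collapse}]
Put $\hat h_o=h_o$ for the slots not inside $D$. Let $x'$ be the flow obtained from $x$ by moving all points of $D$ to position $0$; its loads may be negative. As $D$ is unpinned, $x'$ has the same value and boundary as $x$. It vanishes inside $D$ and agrees with $x$ on the other slots outside $G$.

In each column, the two slots adjacent to a point of $D$ have the same $\hat h$. Hence $\sum\hat h_ox_o=\sum\hat h_ox'_o=\sum h_ox'_o$. Applying \eqref{eq:balance} to $x'$ and $x$ gives
\[
\sum_o(\hat h_o-h_o)x_o=\sum_oh_o(x'_o-x_o)=\sum_oc_o(x_o-x'_o).
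\]
Since $c$ vanishes on $G$, the last sum is $\sum_{o\text{ inside }D}c_ox_o$. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:refine}]
Let $D$ be a hidden $G$-cluster, and let $o\in G'$ lie between the slots of a junction $(p,q)$ of $D$. Apply Lemma~\ref{lem:collapse} to a tight walk through $o$, seen as a flow of value $1$. The right side is zero and the terms on the left are nonnegative, so $h_o=h_p$. Since $\Sq_o\subseteq\Sq_p$, Lemma~\ref{lem:squeeze}(5) gives $\Sq_o=\Sq_p$.

Now take a junction $(p',q')$ of a $G'$-cluster contained in $D$. It lies within some junction $(p,q)$ of $D$, possibly with $p'=p$ or $q'=q$. We have just shown that $\Sq_{p'}=\Sq_{q'}=\Sq_p$. The crossing words of $(p',q')$ are factors of crossing words of $(p,q)$, so they belong to this language. \qed
\end{proof}

\subsection{Computing $\beta$}\label{app:beta}

A \emph{marked column} is a column with a chosen subset of its tight slots. Let $\mu$ send it to the Boolean adjacency matrix of the marked slots, indexed by the vertices of the token graph, and extend $\mu$ to a morphism. Thus $\mu(\pi)(s,t)=1$ exactly when $\pi$ is a path with a walk of marked slots from $s$ to $t$.

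\begin{proof}[of Proposition~\ref{prop:beta}]
Identify the nodes at the first and last dates of a closed path $\pi$. Periodic flows become circulations. So $G$ is the support of a nonnegative one exactly when each slot of $G$ lies on a simple cycle within $G$. Such a cycle goes around $\pi$ at most $d$ times. Adding one cycle per slot gives an integer flow of value at most $dr|\pi|$.

Encode $(\pi,G)$ as a word of marked columns. Consider a marked slot from $s$ to $t$ in the column $\sigma$ of $\pi=\pi'\sigma\pi''$. It lies on a cycle exactly when $\mu(\pi'')\mu(\pi)^*\mu(\pi')$ has entry $1$ at $(t,s)$, where $*$ is the reflexive transitive closure. A finite automaton can test this for all marked slots: it keeps $\mu(\pi')$ and a guess of $\mu(\pi'')$, which it verifies as it reads on. It also checks that some slot is marked. It then accepts exactly the circuits.

We let the automaton count visible clusters as well. It keeps the partition of the current gap ends induced by the clusters of the prefix read so far. For each class it remembers whether the class contains a gap end of the first date, and whether it has a nontransparent junction. Reading a column adds its points and updates these data. A class that now contains no current gap end is a complete cluster. The weight of the transition is the number of visible clusters so completed. The classes left at the end are pinned, so every accepting run on $(\pi,G)$ has weight $\kappa(\pi,G)$.

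Trim this automaton. Every accepting run decomposes into a simple accepting run, which is nonempty, and simple cycles. Its mean weight is at most the largest mean weight of these finitely many objects. Conversely, if this largest mean belongs to a simple accepting run, it is attained. If it belongs to a cycle, then repeating the cycle $k$ times within a fixed accepting run approaches it within $O(1/k)$. So $\beta$ equals this largest mean, and the proposition follows. \qed
\end{proof}

\section{Proof of the main result}\label{app:main}

We prove that, as $N\to\infty$,
\begin{equation}\label{eq:goal}
\beta\log N-\beta\log\log N-O(1)\leq w_N-\alpha N\leq\beta\log N+O(\log\log N).
\end{equation}
The inequalities of Theorem~\ref{thm:main} follow by Proposition~\ref{prop:disc}, with $N=\lceil1/\eps\rceil-1$ for the lower bound and $N=\lceil1/\eps\rceil$ for the upper bound. The assertion about $\aut_2$ is proved in Appendix~\ref{app:ex}.

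\subsection{Lower bound}

For each of the finitely many nontransparent pairs $(p,q)$, fix a \emph{witness}: fillings of the slots from $p$ to $q$ whose crossing word is outside $\Sq_p\cap\Sq_q$. Let $\lambda\geq1$ bound the loads in all witnesses.

\begin{lemma}\label{lem:lower}
There is a constant $C$, depending only on $\aut$, such that for every circuit $(\pi,G)$ of length $K$ and every $N\geq CK$,
\[
w_N\geq\alpha N+\frac{\kappa(\pi,G)}K\log\frac NK-C .
\]
\end{lemma}

\begin{proof}
Write $\kappa=\kappa(\pi,G)$, so that $\kappa\leq rK$. Take the integer periodic flow of Proposition~\ref{prop:beta}, of value $V\leq drK$, and put $y=\lfloor N/V\rfloor$. For $C$ large, $y\geq8r\lambda$. Each token of this flow ends in the gap where it starts. Multiply the flow by $y$ and add $N-yV$ copies of one token. We get a periodic $N$-flow, the \emph{base flow}, with loads at least $y$ on $G$ and $0$ elsewhere.

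\emph{Moving the clusters.} Fix a strict placement $\psi$. In each visible cluster $D$ select a nontransparent junction, and choose an integer \emph{shift} $\xi_D\in[0,y/4]$. Move each point $a\in D$ to the right by $\xi_D+\lambda n(a)$. Here $n(a)$ counts the slots strictly between the two slots of the selected junction whose right end $b$ has $\psi(b)\leq\psi(a)$.

Since $n$ is a nondecreasing function of $\psi$, the slots inside $D$ get loads in $[0,r\lambda]$. Those between the slots of the selected junction get load $\lambda$. No point moves by more than $y/2$, so the slots of $G$ keep loads at least $y/2$. We obtain an $N$-flow $x$ with the boundary of the base flow. Its loads outside $G$ are $O(1)$ and $\Phi=0$, so \eqref{eq:balance} gives
\[
\sum_{p\in G}h_px_p\geq\alpha NK-O(K).
\]

\emph{Filling the slots.} Between the slots of a selected junction, use the fillings of its witness, with extra ticks to reach load $\lambda$. Fill the other slots outside $G$ in any way.

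For $p\in G$ we define a head and a tail. If $p$ is the right slot of a selected junction, its head is its filling in the witness, up to and including the last tick. If $p$ is the left slot of a selected junction, its tail is its filling in that witness, from the first tick on. A head or tail not defined in this way is a single tick. By Lemma~\ref{lem:squeeze}(2), we can join the head to the tail by the cells $U_pvU_p$, where $v$ is any word of $\Sq_p$ of the length that gives load $x_p$. This length is at least $x_p-2\lambda-1\geq0$. By Lemma~\ref{lem:squeeze}(3), each choice of shifts yields at least $2^{\alpha NK-O(K)}$ traces.

\emph{Recovering the shifts.} Let $(p,q)$ be the junction selected in $D$, and suppose that the crossing word of its witness is outside $\Sq_p$. By Lemma~\ref{lem:squeeze}(1), it stays outside $\Sq_p$ after the extra ticks are inserted. Let $i$ be the position of the right end of $p$ in the base flow. Whatever the shifts, tick number $i-\lambda$ of the column lies in $p$, before its tail. Read the trace from this tick for as long as the word read belongs to $\Sq_p$. We get at least to the last tick of $p$, and we stop before the end of the witness, which is $O(1)$ cells further. So the trace determines $\xi_D$ up to $O(1)$.

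If the crossing word is outside $\Sq_q$ instead, let $i$ be the base position of the right end of $q$. Tick number $i$ always lies in $q$, after its head, and we read backwards from it with $\Sq_q$.

Each trace thus arises from at most $2^{O(K)}$ choices of shifts, and there are at least $(y/4)^\kappa2^{\alpha NK-O(K)}$ traces. All our flows have the same periodic boundary, so these realizations can be concatenated freely. Taking logarithms and dividing by $K$ proves the lemma. \qed
\end{proof}

By Proposition~\ref{prop:beta}, there is a circuit with $K=O(\log N)$ and $\kappa/K\geq\beta-O(1/\log N)$. For large $N$, Lemma~\ref{lem:lower} applies to it and gives the lower bound in \eqref{eq:goal}.

\subsection{Upper bound}

Let $N$ be large and $K=\lceil\log N\rceil$. We divide paths into \emph{windows} of $K$ columns and \emph{blocks} of $N$ windows. We may assume that $NK$ divides the length $T$, since an incomplete block contributes a number of cells bounded independently of $T$.

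In a realization, call a slot $p$ \emph{open} if it is tight and its inner word contains $U_p$. The \emph{defect} $b$ is the total load of the slots that are not open.

\begin{lemma}\label{lem:defect}
For some constant $C_0$, the realizations with $b>C_0T\log N$ have at most $2^{\alpha NT+O(N)}$ traces.
\end{lemma}

\begin{proof}
There are $N^{O(T)}$ choices of the path, the flow and the open slots. Fix one. By Lemma~\ref{lem:squeeze}(3), a slot $p$ has at most $2^{h_px_p}$ inner words. If it is tight but not open, Lemma~\ref{lem:squeeze}(4) improves this to $C2^{(h_p-c)x_p}$, with constants $C,c>0$ common to all slots. At most $rT$ cells belong to no inner word. By \eqref{eq:balance}, there are at most $2^{\alpha NT+O(N+T)-c'b}$ traces, where $c'$ is the minimum of $c$ and the positive costs. It remains to take $C_0$ large. \qed
\end{proof}

\subsubsection{Time scales.}
From now on we fix the path and its open slots. Mark the open slots, and let $\mu$ be the morphism of Appendix~\ref{app:beta}. For each block, fix a factorization tree whose leaves are its windows. By Theorem~\ref{thm:simon} its height can be taken to be $O(1)$. We identify each vertex $u$ of the tree with the path it spells and call it a \emph{factor}.

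A factor $u$ is \emph{central} if it has a sibling on each side. Then $\mu(u)$ is idempotent and is shared by all siblings of $u$. We put $\delta(u)=\log(|v|/|u|)>0$, where $v$ is the parent of $u$. For every window $z$, telescoping gives
\begin{equation}\label{eq:scales}
\sum_{u\text{ central},\ u\supseteq z}\delta(u)\leq\log N .
\end{equation}

A walk through a central factor $u$ from $s$ to $t$ is \emph{returning} if its slots are open and $\mu(u)(t,s)=1$. Let $G(u)$ be the union of the returning walks. Such a walk forms a periodic flow together with an open walk from $t$ to $s$, which is also returning. So $(u,G(u))$ is a circuit unless $G(u)$ is empty. If it is empty, there is no unpinned cluster. In both cases
\begin{equation}\label{eq:circuit}
\kappa(u,G(u))\leq\beta|u| .
\end{equation}
For a slot $p$, let $m_p$ be the sum of $\delta(u)$ over the central factors $u$ with $p\in G(u)$.

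\begin{lemma}\label{lem:loads}
For every $N$-flow with defect $b$ there are integers $1\leq\Lambda_z\leq N$, one for each window $z$, such that $x_p\leq\Lambda_z2^{m_p}$ for all slots $p$ of $z$, and $\sum_z\Lambda_z=O(T/K+b)$.
\end{lemma}

\begin{proof}
Fix a token. Call a factor \emph{steady} if it is central and the token's walk through it is returning. For a window $z$ in a factor $v$, let $\omega_v(z)$ be the product of $2^{-\delta(u)}$ over the steady proper descendants $u$ of $v$ that contain $z$. Let $\Omega(v)=\sum_{z\subseteq v}\omega_v(z)$, and let $b_v$ be the number of non-open slots that the token uses in $v$. We claim that, if $v$ has height $H$,
\begin{equation}\label{eq:token}
\Omega(v)\leq(d+3)^H(1+b_v).
\end{equation}

For a leaf, $\Omega(v)=1$. Otherwise we first count the children of $v$ that are not steady. Suppose there are at least three children, with idempotent image $e$. The token uses a non-open slot in at most $b_v$ of them. The others form at most $b_v+1$ sequences of consecutive children. Suppose that within one sequence the token goes through a child from $s$ to $t$, and enters a later child at $s$ again. Then $e(t,s)=1$: this holds by idempotency if there are children in between, and because $t=s$ otherwise. So the walk through the first child is returning. Each sequence therefore has at most $d$ children with a non-returning walk. Adding the first and last child, at most $2+b_v+d(b_v+1)$ children are not steady. This bound is trivial if $v$ has at most two children.

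Now $\Omega(v)$ is the sum of $\frac{|u|}{|v|}\Omega(u)$ over the steady children $u$ and of $\Omega(u)$ over the others. By induction, with $A=(d+3)^{H-1}$,
\[
\Omega(v)\leq A(1+b_v)+A\big(2+b_v+d(b_v+1)+b_v\big)=A(d+3)(1+b_v),
\]
which proves \eqref{eq:token}.

Let $v$ be the block containing $z$. Let $\Lambda_z$ be the sum of $\omega_v(z)$ over the $N$ tokens, rounded up. If a token uses a slot $p$ of $z$, then $p\in G(u)$ for every steady $u\supseteq z$, so this token has $\omega_v(z)\geq2^{-m_p}$. Hence $x_p\leq\Lambda_z2^{m_p}$. Summing \eqref{eq:token} over the $N$ tokens and the $T/(NK)$ blocks bounds $\sum_z\Lambda_z$. \qed
\end{proof}

\subsubsection{Counting in one window.}
Consider a window $z$ as a path of its own. Let $u_1\subset\dots\subset u_k$ be the central factors containing it, and let $G_i$ be the part of $G(u_i)$ in $z$. Each $G_i$ is a union of open walks through $z$, and so is $G=\bigcup_iG_i$. For $\gamma\geq0$, let $G_{>\gamma}$ be the set of slots $p$ of $z$ with $m_p>\gamma$; thus $G_{>0}=G$.

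Let $D_1,\dots,D_\ell$ be the visible $G$-clusters. Let $\nu(\gamma)$ be the number of unpinned $G_{>\gamma}$-clusters that contain some $D_j$, and put
\[
R(z)=\int_0^\infty\nu(\gamma)\,d\gamma .
\]

\begin{lemma}\label{lem:window}
Fix a boundary for $z$ and an integer $\Lambda\geq1$. The realizations of $z$ with this boundary, with the given open slots, and with $x_p\leq\Lambda2^{m_p}$ for all $p$, have at most $2^{\alpha NK+\Phi+R(z)}(K\Lambda)^{O(K)}$ traces.
\end{lemma}

\begin{proof}
We first choose the positions of all points outside the hidden $G$-clusters. Slots outside $G$ have loads at most $\Lambda$. So, once one point of a cluster is placed, the others can be placed one by one in at most $\Lambda+1$ ways each. This deals with the pinned clusters.

Then we place $D_1,\dots,D_\ell$ in order. Let $\rho_j$ be the least $\gamma$ for which slots with $m_p\leq\gamma$ connect $D_j$ to a pinned point or to an earlier $D_i$. The connection uses at most $rK$ slots, so one point of $D_j$ can be placed in $O(K\Lambda2^{\rho_j})$ ways. We have $\rho_j>\gamma$ exactly when the $G_{>\gamma}$-cluster of $D_j$ is unpinned and contains no earlier $D_i$. Thus $\nu(\gamma)=\#\{j:\rho_j>\gamma\}$ and $\sum_j\rho_j=R(z)$. Altogether there are at most $2^{R(z)}(K\Lambda)^{O(K)}$ choices.

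Fix one. The placed points divide the columns into \emph{stretches} with known total loads. A stretch is either a single slot, or a sequence $p_1,\dots,p_n$ of slots of $G$, together with the slots between them, in which all pairs $(p_i,p_{i+1})$ are transparent. In the second case the $p_i$ have the same language $\Sq$ and letter $U$. They are open, so each has a cell $U$ in its inner word. The cells between the first and last ticks of the stretch therefore read $v_0Uv_1U\cdots Uv_n$. Here $v_0$ and $v_n$ are factors of inner words, and the other $v_i$ are factors of crossing words. All belong to $\Sq$, and by Lemma~\ref{lem:squeeze}(2) so does the whole word. Note that this holds wherever the hidden points are.

Put $\hat h_p=h_p$ for the slots not inside a hidden cluster. Let $x$ be any $N$-flow with the chosen positions. By Lemma~\ref{lem:squeeze}(3), the words of all stretches can be chosen in at most $2^{\sum\hat h_px_p}$ ways, and at most $rK$ cells remain. By Lemma~\ref{lem:collapse} and \eqref{eq:balance},
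\[
\sum_p\hat h_px_p\leq\sum_ph_px_p+\sum_pc_px_p=\alpha NK+\Phi .
\]
The lemma follows. \qed
\end{proof}

\subsubsection{Separating the scales.}
The slots around a cluster might owe their values $m_p$ to different factors $u_i$, so that no single circuit accounts for the cluster. The next lemma rules this out. Two slots of $z$ \emph{touch} if they share a node. A set of slots is \emph{connected} if it is connected for this relation.

\begin{lemma}\label{lem:inherit}
Every nonempty connected set $Y\subseteq G$ contains a slot $q$ such that, for all $j$, if $q\in G_j$ then $Y\subseteq G_j$.
\end{lemma}

\begin{proof}
We first show that if $p\in G_i$ touches $p'\in G_j$ and $i<j$, then $p\in G_j$. The factor $u_j$ contains $u^-u_iu^+$, where $u^-,u^+$ are the siblings adjacent to $u_i$. All three have the same idempotent image $e$. Take a returning walk of $u_i$ through $p$, from $s$ to $s'$, so that $e(s',s)=1$. Take a returning walk of $u_j$ through $p'$. Say it crosses $u^-$ from $t_0$ to $t$, then $u_i$ from $t$ to $t'$, and $u^+$ from $t'$ to $t_1$.

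The two walks share a node of $u_i$, so $e(t,s')=e(s,t')=1$. An idempotent Boolean matrix is a transitive relation. Following $t_0,t,s',s$ gives $e(t_0,s)=1$, and following $s',s,t',t_1$ gives $e(s',t_1)=1$. We can therefore reroute the second walk through open slots: from $t_0$ to $s$ in $u^-$, along the first walk in $u_i$, and from $s'$ to $t_1$ in $u^+$. Its ends in $u_j$ are unchanged, so it is still returning, and $p\in G_j$.

For $p\in Y$ let $i(p)$ be the least $i$ with $p\in G_i$. Choose $q\in Y$ with $i(q)$ maximal. If $q\in G_j$, then $i(p)\leq j$ for all $p\in Y$. By the above, membership in $G_j$ passes to any touching slot of $Y$, and hence to all of $Y$. \qed
\end{proof}

\begin{lemma}\label{lem:rank}
$R(z)\leq\sum_{i=1}^k\delta(u_i)\,\kappa(z,G_i)$.
\end{lemma}

\begin{proof}
For $J\subseteq G$, consider the real flows on $z$ that vanish outside $J$ and put all pinned points at position $0$. Their position functions are exactly the functions that are constant on $J$-clusters and zero on the pinned ones. Let $E(J)\subseteq\mathbb R^\ell$ be the space of the positions that they give to $D_1,\dots,D_\ell$. This space grows with $J$. Its dimension is the number of unpinned $J$-clusters containing some $D_j$. Hence
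\[
\dim E(G_{>\gamma})=\nu(\gamma),\qquad \dim E(G_i)\leq\kappa(z,G_i),
\]
where the inequality is Lemma~\ref{lem:refine} for $G_i\subseteq G$.

Restrict such a flow to a connected component $Y$ of $J$. All slots of $J$ at a node lie in the same component. So the restriction is again a flow, and each gap at the first and last dates still has total load $0$. Thus $E(J)$ is the sum of the spaces $E(Y)$ over the components $Y$ of $J$.

As $\gamma$ decreases to $0$, the set $G_{>\gamma}$ grows finitely many times. Each time, extend the current basis to a basis of $E(G_{>\gamma})$ by vectors from the spaces $E(Y)$ of its components. We obtain independent vectors $f_1,\dots,f_\ell$ and nonempty connected sets $Y_1,\dots,Y_\ell$ with $f_j\in E(Y_j)$. For each $\gamma$, at least $\nu(\gamma)$ of the $Y_j$ are contained in $G_{>\gamma}$. Let $q_j\in Y_j$ be given by Lemma~\ref{lem:inherit}. Then
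\[
R(z)\leq\sum_jm_{q_j}=\sum_i\delta(u_i)\,\#\{j:q_j\in G_i\}.
\]
If $q_j\in G_i$, then $Y_j\subseteq G_i$ and so $f_j\in E(G_i)$. By independence, there are at most $\dim E(G_i)\leq\kappa(z,G_i)$ such $j$. \qed
\end{proof}

\subsubsection{End of the proof.}
Let $u$ be central. A visible cluster of a window of $u$, for the part of $G(u)$ in that window, contains no gap end at the first or last date of the window. It is therefore also a visible $G(u)$-cluster of $u$, and different windows give different clusters. By Lemma~\ref{lem:rank}, \eqref{eq:circuit} and \eqref{eq:scales},
\[
\sum_zR(z)\leq\sum_{u\text{ central}}\delta(u)\,\kappa(u,G(u))
\leq\beta\sum_{u\text{ central}}\delta(u)|u|\leq\beta T\log N .
\]

Now count the traces of realizations with $b\leq C_0T\log N$. The path and its open slots can be chosen in $2^{O(T)}$ ways. The boundaries of all windows and the integers $\Lambda_z$ of Lemma~\ref{lem:loads} can be chosen in $N^{O(T/K)}=2^{O(T)}$ ways. The cells between consecutive windows can be chosen in $2^{O(T)}$ ways.

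By Lemma~\ref{lem:loads}, the mean of $\Lambda_z$ over the $T/K$ windows is $O(K\log N)$. Concavity of the logarithm gives $\sum_zK\log(K\Lambda_z)=O(T\log\log N)$. The terms $\Phi$ of the windows add up to $O(N)$. Multiplying the bounds of Lemma~\ref{lem:window} and adding the traces of Lemma~\ref{lem:defect}, we get
\[
\log W_N(T)\leq\alpha NT+\beta T\log N+O(T\log\log N)+O(N).
\]
Dividing by $T$ and letting $T\to\infty$ proves the upper bound in \eqref{eq:goal}. \qed

\section{The algorithm and the examples}\label{app:ex}

The two coefficients are computed as follows.
\begin{enumerate}
\item List the columns (Construction~\ref{con:col}) and compute the rates of their slots.
\item Compute $\alpha$ and $\varphi$ in the token graph, and find the tight slots.
\item Decide which pairs of slots are transparent.
\item Build the weighted automaton of Appendix~\ref{app:beta} and trim it. Then $\beta$ is the largest mean weight of a simple cycle or a simple accepting run.
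\end{enumerate}

We finish by verifying Table~\ref{tab:ex} directly, counting the pictures defined in the proof of Proposition~\ref{prop:disc}. Pictures always give a $1/(2N)$-net. In $\aut_1$, $\aut_1'$ and $\aut_2$ all guards are non-strict, so rounding all dates down to multiples of $1/N$ preserves acceptance. Distinct pictures then give accepted words at distance at least $1/N$. For these three automata, the growth rate of pictures per time unit thus satisfies both inequalities of Proposition~\ref{prop:disc} in place of $w_N$.

In $\aut_1$, the picture of a time unit is given, up to $O(1)$ bits, by the cell of the first $b$, one bit for $a$ in each earlier cell, and one bit for $b$ in each later cell. There are $\Theta(N2^N)$ choices per unit, so the rate is $N+\log N+O(1)$. In $\aut_1'$ there are $\Theta(2^N)$ choices, so the rate is $N+O(1)$.

In $\aut_2$, the cells containing $a$ are arbitrary. After the first time unit, those containing $b$ form an arbitrary set with spacing at least $N$. The number $f(n)$ of such sets in $n$ cells satisfies $f(n)=f(n-1)+f(n-N)$. The rate is therefore $N+\log y$, where $y>1$ solves $y(1-y^{-1/N})=1$. The left side increases with $y$, and at $y=cN/\ln N$ it tends to $c$ for every fixed $c>0$. Hence $y\sim N/\ln N$, and the rate is $N+\log N-\log\log N+O(1)$. Both $\BC_\eps(\aut_2)$ and $\BH_{\eps/2}(\aut_2)$ thus equal
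\[
\frac1\eps+\log\frac1\eps-\log\log\frac1\eps+O(1).
\]
The inequalities of Theorem~\ref{thm:main} force $\alpha=\beta=1$, which proves its last assertion.

In $\aut_3$, putting $b$ in the middle of every unit leaves $a$ free at $N-1$ grid dates per unit, so $\BC_\eps\geq N-1$ for $\eps<1/N$. Conversely, consider a maximal sequence of $n$ units that each contain a $b$. The phases of these letters are nondecreasing, so their cells can be chosen in at most $\binom{N+n-1}{n}\leq2^{N+n}$ ways. Every such sequence but the last is followed by a unit without $a$, which saves a factor $2^N$. There are thus at most $2^{NT+O(N+T)}$ pictures of duration at most $T$, and both bandwidths are $1/\eps+O(1)$.

\end{document}
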